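\documentclass[11pt,onecolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Asymptotic Optimality of Coded Inference in Tree Networks using a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit $M$-ary classification in a tree network whose nodes decode by minimum Hamming distance and forward a single bit. Kailkhura, Vempaty, and Varshney gave conditions under which the error at the fusion center (FC) vanishes, both for fixed height trees and for fixed degree trees. We give a short, self-contained proof of their theorem. A count of error patterns and two terms of a binomial expansion show that every level of minimum distance at least three shrinks the error by a constant factor. Both limits then follow from one inequality, without large deviations estimates or tuning of auxiliary parameters. The proof also closes a gap in the original argument. It identifies a necessary exception to the fixed degree statement, namely two hypotheses with codes of distance at most two. The same count gives the companion result on parameter estimation.
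\end{abstract}

\section{Introduction}
The nodes of a wireless sensor network can often afford to report only one bit each, even when the fusion center (FC) has to choose among many classes. In~\cite{Wang}, the authors handled this constraint in the parallel topology by assigning a codeword to each class and decoding to the nearest codeword. Large deviations bounds for this rule were derived in~\cite{Chen,Yao}. Single-stage classification from noisy binary decisions has been studied more recently in~\cite{Papa,Kumoi}.

For tree networks, much of the theory concerns two hypotheses. Error exponents for trees of bounded height were studied in~\cite{Tay}. In~\cite{KM,Zhang}, the authors considered trees of fixed degree and determined how fast the error of repeated majority voting decays. With more than two hypotheses, there is an additional difficulty: the true codeword has $M-1$ competitors at every level, and the resulting loss must not accumulate.

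In~\cite{KVV}, Kailkhura, Vempaty, and Varshney carried the coding scheme over to trees. Their main result~\cite[Theorem 3.3]{KVV} states that, under two conditions on the code distances, the misclassification probability vanishes when either the degree or the height grows. To our knowledge, theirs is the only earlier argument for general $M$. It imports an exponential bound from~\cite{Chen}, converts it into a power of the local error through logarithmic inequalities, and then tunes one auxiliary parameter per level so that each exponent exceeds one. As we show in Section~\ref{sec:disc}, this last step is impossible in a tall tree of fixed degree.

In this paper, we bound the \emph{ratio} of the errors at consecutive levels. The auxiliary parameters can then be discarded at the outset, and elementary counting suffices. The whole proof consists of Lemma~\ref{lem} and Proposition~\ref{prop}, and it invokes no outside result. The union bound over codewords and the induction over levels are retained from~\cite{KVV}. The ingredients of the lemma are classical. The count is the textbook proof of probability amplification~\cite[Lemma 10.5]{Sipser}, and the pairing that precedes it is the usual proof that majority decoding of a repetition code is optimal. Passing from even to odd distance to sharpen a union bound goes back at least to~\cite{Meeberg}, and related one-level bounds for $M=2$ appear in~\cite[Propositions 1 and 2]{Zhang}. Our contribution is the observation that the conditions of~\cite{KVV} turn this count into a contraction for every $M$.

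The rest of the paper proceeds as follows. Section~\ref{sec:prel} fixes the model and bounds the error of one decoder. Section~\ref{sec:class} proves the classification theorem and compares it with the original statement. Section~\ref{sec:est} treats parameter estimation, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}

\subsection{General Network Architecture}
Let $T(K,N)$ be the perfect tree of height $K$ and degree $N$. The FC is at level $0$, the leaves are at level $K$, and each node above level $K$ has $N$ successors. Every node other than the FC sends one bit to its predecessor over an error-free link.

\subsection{Distributed Classification Fusion using Error-Correcting Codes}
In the fusion rule of~\cite{Wang}, the hypotheses $H_1,\dots,H_M$, $M\geq2$, are represented by the distinct rows of a binary code matrix. A node that receives a vector of bits selects a row at minimum Hamming distance from it. Ties are broken uniformly at random, independently at different nodes.

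\begin{lemma}
\label{lem}
Let the code matrix have minimum distance $d$, and put $r=\lfloor (d-1)/2\rfloor$. Suppose that the received bits are independent and that each differs from the corresponding entry of row $m$ with probability at most $q<1/2$. Then
\begin{equation}
\label{eq:one}
\Pr(\text{row $m$ is not selected})\leq (M-1)\,q\,[4q(1-q)]^{r}.
\end{equation}
If $d\geq3$, the right side may be multiplied by $(3+2q)/4$.
\end{lemma}

\begin{IEEEproof}
Fix a row $l\neq m$. It differs from row $m$ in $D\geq 2r+1$ positions. Let $E$ be the set of those positions at which the received bit is wrong. Given $E$, row $l$ is selected with probability at most $w(E)$, where $w(E)$ is $0$, $1/2$, or $1$ according as $|E|$ is less than, equal to, or greater than $D/2$. Since $w$ increases with $E$, in bounding its mean we may raise every bit error probability to $q$. The pattern $E$ then has probability $\pi(E)=q^{|E|}(1-q)^{D-|E|}$.

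Fix $2r+1$ of the $D$ positions, and let $B$ be the event that more than $r$ of them are wrong. Pair each pattern $E$ with its complement $E^c$. Larger patterns are no more likely than smaller ones, so the pair contributes $\min\{\pi(E),\pi(E^c)\}$ to $\mathbb{E}[w]$. It contributes either $\pi(E)$ or $\pi(E^c)$ to $\Pr(B)$. Hence $\mathbb{E}[w]\leq\Pr(B)$.

On the $2r+1$ fixed positions, $B$ consists of half of all patterns, that is, $4^r$ patterns. Each has probability at most $q^{r+1}(1-q)^r$. Summing over these patterns and over $l$ gives~\eqref{eq:one}.

If $r\geq1$, then $\binom{2r+1}{r+2}\big/\binom{2r+1}{r+1}=\frac{r}{r+2}\geq\frac13$, so at least a quarter of these patterns have $r+2$ or more errors. For them, the estimate gains a factor $q/(1-q)\leq 2q$. The sum therefore gains a factor $\frac34+\frac14\cdot2q$.
\end{IEEEproof}

\section{Distributed Classification in Tree Networks}
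\label{sec:class}
In this section, we recall the classification scheme of~\cite{KVV} and prove that its error vanishes.

\subsection{The Scheme}
Each level $1\leq k\leq K$ has an $M\times N$ code matrix $C^k=\{c^k_{mj}\}$ of minimum distance $d_k$. Put $r_k=\lfloor(d_k-1)/2\rfloor$. The leaves classify their own observations, which are independent under each hypothesis. A node at level $k$ that is the $j$th successor of its predecessor sends $c^k_{mj}$ when it decides $H_m$. The predecessor decodes its $N$ bits using $C^k$.

Let $q_k$ be the largest probability of a wrong decision at level $k$, the maximum being over nodes and true hypotheses.\footnote{In~\cite{KVV}, $d_k$ and $q_k$ are written $d^k_{min}$ and $q^k_{max}$. If the leaves use some other local rule, such as a person-by-person optimized one, take $q_K$ to be the largest probability that a leaf's bit differs from its entry in the true row. The proof is unchanged.} For any priors, the misclassification probability at the FC satisfies $P_e^0\leq q_0$. Under each hypothesis, the successors of a node send independent bits, because their subtrees are disjoint. A successor that decides correctly sends its entry of the true row. Thus, whenever $q_k<1/2$, Lemma~\ref{lem} applies at level $k-1$ with $q=q_k$.

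\subsection{Asymptotic Optimality}
The conditions imposed in~\cite{KVV} are that, for every $1\leq k\leq K$ and some numbers $a_k$,
\begin{align}
d_k&\geq\frac{2(M-2)}{(1-2q_k)^2-(2/a_k)(1/q_k-1)},\label{dcon}\\
a_k&>\frac{2(1-q_k)}{q_k(1-2q_k)^2}.\label{acon}
\end{align}
By~\eqref{acon}, the denominator in~\eqref{dcon} is positive and at most $(1-2q_k)^2$. Therefore
\begin{equation}
\label{con}
d_k(1-2q_k)^2\geq2(M-2),\qquad 1\leq k\leq K.
\end{equation}
This is all that we need from the two conditions.

\begin{proposition}
\label{prop}
Suppose that $q_K\leq q<1/2$ and that~\eqref{con} holds. Let $\gamma=(3+2q)/4<1$, and let $L$ be the number of levels with $d_k\geq3$. Then
\begin{equation}
\label{eq:main}
P_e^0\leq q\,\gamma^{L}\min\left\{1,\;(M-1)[4q(1-q)]^{r_K}\right\}.
\end{equation}
If $M\geq3$, this holds with $K$ in place of $L$.
\end{proposition}

\begin{IEEEproof}
We may assume that every $q_k$ is positive, since otherwise $P_e^0=0$. Consider a level $k\geq1$ with $q_k\leq q$, and write $r=r_k$ and $x=4q_k(1-q_k)\in(0,1)$. As $d_k\leq2r+2$ and $(1-2q_k)^2=1-x$, condition~\eqref{con} gives
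\[
M-2\leq(r+1)(1-x).
\]
It follows that $(M-2)x\leq r(1-x)$. This is trivial for $M=2$; for $M\geq3$, subtract $(M-2)(1-x)$ on the left and $1-x$ on the right. By the binomial theorem,
\begin{equation}
\label{eq:key}
\rho_k:=(M-1)x^r\leq x^r+r(1-x)x^{r-1}\leq\bigl(x+(1-x)\bigr)^r=1.
\end{equation}
Lemma~\ref{lem} gives $q_{k-1}\leq\rho_kq_k$, and $q_{k-1}\leq\gamma\rho_kq_k$ if $d_k\geq3$. In particular $q_{k-1}\leq q$, so by induction these inequalities hold at all levels. Multiplying them gives $q_0\leq q\gamma^L\rho_K$. This implies~\eqref{eq:main}, because $\rho_K\leq1$ and $4q_K(1-q_K)\leq4q(1-q)$. Finally, if $M\geq3$, then~\eqref{con} and $0<q_k<1/2$ force $d_k>2$ at every level, so $L=K$.
\end{IEEEproof}

The last factor in~\eqref{eq:main} vanishes as $d_K\to\infty$, and the factor $\gamma^L$ vanishes as $L\to\infty$. We have therefore proved the theorem of Kailkhura, Vempaty, and Varshney, in the following precise form.

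\begin{theorem}
\label{thm}
Fix $M$ and $q<1/2$. Consider trees whose leaves classify correctly with probability at least $1-q$ under every hypothesis, and which satisfy~\eqref{dcon} and~\eqref{acon}, or merely~\eqref{con}. The code matrices may vary from level to level and from tree to tree. Then $P_e^0\to0$
\begin{itemize}
\item for fixed height trees, as $N\to\infty$ with $d_K\to\infty$;
\item for fixed degree trees, as $K\to\infty$, provided in the case $M=2$ that $L\to\infty$.
\end{itemize}
\end{theorem}

\textit{Remark:} It suffices that $d_k(1-2q)^2\geq2(M-2)$ for all $k$, since the same induction then verifies~\eqref{con} level by level. This can be checked without computing any intermediate error probability.

\subsection{Comparison with the Original Statement}
\label{sec:disc}
Nothing in this subsection is needed for Theorem~\ref{thm}. We explain its two provisos and relate~\eqref{eq:main} to the bound in~\cite{KVV}.

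\subsubsection{Fixed height}
The growth of $d_K$ with $N$ is also part of the fixed height regime in~\cite{KVV}, where it is stated just before the theorem. It cannot simply be omitted, because appending constant columns to the code matrices increases $N$ without changing any $d_k$ or $q_k$.

\subsubsection{Two hypotheses}
For $M=2$, conditions~\eqref{dcon} and~\eqref{acon} place no restriction on $d_k$, and the fixed degree claim is false without a proviso. Suppose that each leaf errs with probability exactly $q\in(0,1/2)$ under both hypotheses. A level with $d_k=1$ copies one decision. A level with $d_k=2$ gives $q_{k-1}=q_k^2+q_k(1-q_k)=q_k$, as noted in~\cite[Remark 1]{Zhang}. At any other level, a node errs if all its successors do, so $q_{k-1}\geq q_k^N$. Hence $P_e^0\geq q^{N^L}$. For fixed $N$, the requirement $L\to\infty$ is thus necessary as well as sufficient.

\subsubsection{The original bound}
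Under~\eqref{dcon}, \eqref{acon}, and $q_K<1/2$, Proposition 3.2 of~\cite{KVV} states that
\begin{equation}
\label{eq:old}
P_e^0\leq q_K^{\;\prod_{k=1}^K d_k/a_k}.
\end{equation}
This also follows from our count. Put $x_k=4q_k(1-q_k)$, and recall that every $q_k$ is below $1/2$. Since $q_k\leq x_k\leq1$ and $r_k+1\geq d_k/2$,
\begin{equation}
\label{eq:weak}
(M-1)q_kx_k^{r_k}\leq(M-1)x_k^{d_k/2}.
\end{equation}
As in~\cite{KVV}, the inequality $t\leq e^{t-1}$ and condition~\eqref{dcon} now give
\[
q_{k-1}\leq e^{M-2-d_k(1-x_k)/2}\leq e^{-(d_k/a_k)(1/q_k-1)}\leq q_k^{d_k/a_k},
\]
and iteration yields~\eqref{eq:old}.

However, \eqref{eq:old} cannot establish the fixed degree limit. Because $(1-2q_k)^2\leq1-q_k$, condition~\eqref{acon} forces $d_k/a_k<Nq_k/2$. The choice $d_k/a_k>1$ made in~\cite{KVV} is therefore unavailable once $q_k\leq2/N$. Indeed, if all $d_k\geq3$, the proof of Proposition~\ref{prop} gives $q_k\leq\gamma^{K-k}/2$, so
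\[
\prod_{k=1}^K\frac{d_k}{a_k}\leq\left(\frac N4\right)^{K}\gamma^{K(K-1)/2}\longrightarrow0\qquad(K\to\infty).
\]
For fixed $N$ and a fixed leaf error $q_K>0$, the right side of~\eqref{eq:old} thus tends to one, however the $a_k$ are chosen. Our argument avoids this by keeping the factor $q_k$ on the left of~\eqref{eq:weak}.

\section{Distributed Parameter Estimation in Tree Networks using Iterative Classification}
\label{sec:est}
Lemma~\ref{lem} also yields the estimation results of~\cite[Proposition 4.2 and Theorem 4.3]{KVV}.

\subsection{The Scheme}
A parameter $\theta\in\Theta$ is located in $K$ stages, indexed by $k=K,\dots,1$. At stage $k$, the current region is split into $M$ parts. Each of the $N^k$ nodes at level $k$ classifies its own observation and sends one bit, according to an $M\times N^k$ code matrix of minimum distance $d_k$. Level $k-1$ pools these bits and decodes them to select the next region. Here $P_e^0$ is the probability that the final region does not contain $\theta$.

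We work in the conditional independence model underlying the analysis in~\cite{KVV}. Given that the earlier stages were correct, and given the part containing $\theta$, the local decisions at level $k$ are independent and each is wrong with probability at most $q_k<1/2$.

\subsection{Asymptotic Optimality}
Define
\[
\varepsilon_k=\min\left\{1,\,(M-1)[4q_k(1-q_k)]^{d_k/2}\right\},\qquad
\Delta=\min_{1\leq k\leq K}\frac{d_k(1-2q_k)^2}{2k}.
\]

\begin{proposition}
The estimation scheme satisfies
\begin{equation}
\label{eq:est}
P_e^0\leq1-\prod_{k=1}^K(1-\varepsilon_k)\leq\frac{M-1}{e^{\Delta}-1}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem} and~\eqref{eq:weak}, stage $k$ fails with probability at most $\varepsilon_k$, given that the earlier stages succeeded. This proves the first inequality. The middle expression is at most $\sum_k\varepsilon_k$, and $\varepsilon_k\leq(M-1)e^{-k\Delta}$. Summing the geometric series proves the second.
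\end{IEEEproof}

In the setting of~\cite{KVV}, for each $K$ the $q_k$ stay fixed while every $d_k$ grows with $N$. Then $\Delta\to\infty$ as $N\to\infty$, so $\Delta\geq K$ for all $N$ beyond some $N_0(K)$. Alternatively, if $q_k\leq q<1/2$ and $d_k\geq\delta N^k$ for constants $q$ and $\delta>0$, then $\Delta\geq\delta N(1-2q)^2/2$ for all $K$ and all $N\geq2$. This gives the following theorem.

\begin{theorem}
For fixed $M$, the estimation scheme has $P_e^0\to0$ along every sequence of trees with $\Delta\to\infty$. In the first setting above, this includes $N\to\infty$ with $K$ fixed, and $N,K\to\infty$ with $N\geq N_0(K)$. In the second, it includes $N,K\to\infty$ at arbitrary relative rates.
\end{theorem}

If $\Theta$ is bounded and the final regions have diameter at most $h$, any point of the selected region estimates $\theta$ with mean square error at most $h^2+(\operatorname{diam}\Theta)^2P_e^0$. This vanishes when $h$ and $P_e^0$ do.

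\textit{Remark:} The manner in which $N$ and $K$ grow together is left unspecified in~\cite{KVV}, but some restriction is needed. Let $M=2$, let the two initial parts be equally likely, and let each leaf observe a bit that names the correct part with probability $1/2+N^{-2K}$. The two joint laws of the leaf observations are within $2N^{-K}$ in total variation. The first stage therefore fails with probability at least $1/2-N^{-K}$, although every leaf is correct with probability above one half.

\section{Conclusion}
\label{sec:conc}
We gave an elementary proof that coded classification in tree networks is asymptotically optimal. Counting error patterns bounds the ratio of the errors at consecutive levels, and the binomial inequality~\eqref{eq:key} shows that the distance condition absorbs the factor $M-1$ in that ratio. The resulting bound covers fixed height and fixed degree trees together, and the same count handles estimation. We assumed error-free links throughout. With noisy links and fixed degree, the last hop alone creates an error floor, and it would be of interest to determine how this floor depends on the codes.

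\end{document}
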